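# Average-Reward Reinforcement Learning without Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning along a single trajectory of an unknown Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$. Regret $\Omega(\sqrt{DSAT})$ is unavoidable as soon as $T\ge DSA$, but existing guarantees reach this rate only when $T$ is larger by a factor of at least $S^2$. We give a polynomial-time algorithm that does not know $D$ and, with probability $1-\delta$, has regret
$$O\Big(\sqrt{DSAT\log^5(eSAT/\delta)}\Big)$$
for every $T$. The diameter can be replaced by any known bound on the span of the optimal bias. The guarantee extends to reward functions that change $J$ times, at an additive cost of $O(DJ)$. Our method has three ingredients. First, we plan with optimistic indices whose radius is only logarithmic in $S$. Second, each state–action pair splits its samples into logarithmically many lists, and the planner uses one list per pair, chosen at random. Third, a decoupling inequality shows that this randomization makes leave-one-out analysis valid for adaptively collected data.

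## 1 Introduction

In average-reward reinforcement learning (RL), an agent follows one trajectory of an unknown MDP without resets. Its regret after $T$ steps is measured against the best long-run average reward. Jaksch et al. (2010) proved an upper bound of $\widetilde O(DS\sqrt{AT})$, and a lower bound of $\Omega(\sqrt{DSAT})$ for all $T\ge DSA$. Later work matched the lower bound for large $T$ and replaced $D$ by the span $H_\star\le D$ of the optimal bias function (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026).

These guarantees become optimal only after a long *burn-in*. The best of them, due to Zamir et al. (2026), is $\widetilde O(\sqrt{H_\star SAT}+H_\star S^2A)$ when $H_\star$ is known. It is trivial until $T$ exceeds $H_\star S^2A$, and it is optimal only for $T\gtrsim H_\star S^3A$. The same paper shows that an additive term $H_\star SA$ is necessary, which leaves a gap of a factor $S$. Since the model has $S^2A$ transition probabilities, closing this gap means acting well long before the model can be estimated.

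For finite-horizon MDPs with a separate kernel at each step, Zhang et al. (2024) removed the burn-in. Their proof reveals the samples one layer at a time, starting from the last. An average-reward MDP has no such order, because the value at every state can depend on every sample. This leaves the following question:

> *Is there an algorithm with regret $\widetilde O(\sqrt{DSAT})$ for every $T$, and can it run without knowing $D$?*

### 1.1 Our Contribution

The answer to both parts is yes. Our algorithm takes an optional bound $H\ge H_\star$, where $H=\infty$ is allowed. For $H_\star\ge1$, its regret is
$$\widetilde O\Big(\sqrt{H_\star SAT}+\min\{H,D\}\,SA\Big)$$
(Theorem 1 and Corollary 1). With $H=\infty$, this matches the lower bound of Jaksch et al. (2010) on its whole range. With $H=H_\star$, it closes the gap left by Zamir et al. (2026). Both statements hold up to logarithmic factors.

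The theorem also allows the reward function to change while the dynamics stay fixed. For any sequence of rewards fixed in advance and revealed online, with $J$ changes, the regret is $\widetilde O(\sqrt{DSAT})+O(DJ)$. Rewards may also be chosen adaptively from a class of size $M$, in which case $SA$ is multiplied by at most $1+\log M$.

As an application, any $Y$ requested state–action samples can be collected in $O(DY)+\widetilde O(DSA)$ steps (Theorem 2). Tarbouriech et al. (2021) obtained $\widetilde O(DY+D^{3/2}S^2A)$ for this task. Appendix C shows that the terms $DJ$, $DY$ and $DSA$ are all necessary.

### 1.2 Related Works

**Average-reward regret.** Table 1 lists the closest results. Our planner is assembled from known parts. Kullback–Leibler optimism was used for MDPs by Filippi et al. (2010), and our index is the empirical-likelihood index of Cappé et al. (2013). Span truncation is due to Fruit et al. (2018). Discounted approximations were used by Wei et al. (2020), and were combined with truncation by Hong et al. (2025) and Zamir et al. (2026). The variance-dependent form of Theorem 1 follows the last of these papers.

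*Table 1: Regret for one reward function, omitting logarithmic factors and assuming $H_\star\ge1$.*

| Reference | Regret | Comment |
|---|---|---|
| Jaksch et al. (2010) | $DS\sqrt{AT}$ | No prior knowledge |
| Fruit et al. (2018) | $HS\sqrt{AT}$ | Needs $H\ge H_\star$ |
| Zhang and Ji (2019) | $\sqrt{HSAT}$ for large $T$ | Needs $H\ge H_\star$; not efficient |
| Boone and Zhang (2024) | $\sqrt{H_\star SAT}$ for large $T$ | No prior knowledge |
| Zamir et al. (2026) | $\sqrt{H_\star SAT}+H_\star S^2A$ | Needs $H_\star$ |
| Zamir et al. (2026) | $\sqrt{H_\star SAT}+H_\star^2S^3A$ | No prior knowledge |
| **This work** | $\sqrt{H_\star SAT}+H_\star SA$ | Needs $H_\star$ |
| **This work** | $\sqrt{H_\star SAT}+DSA$ | No prior knowledge |
| **This work** | $\sqrt{H_\star SAT}+H_\star^2SA$ | No prior knowledge |
| Lower bound | $\sqrt{DSAT}$ for $T\ge DSA$ | Jaksch et al. (2010) |

**Decoupling values from samples.** With a generative model the sample counts are fixed, and leave-one-out arguments remove the extra factor $S$ (Agarwal et al., 2020; Li et al., 2020). Online, Zhang et al. (2024) handle random counts by a union bound over their *profiles*. Chen and Zhang (2026) show that the same union bound covers rewards chosen adaptively from a finite class. We use all three techniques. The two online results rely on layered dynamics, and our decoupling inequality takes the place of that structure. Random subsampling is also known to limit overfitting in adaptive data analysis (Blanc, 2023).

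## 2 Preliminaries

**Basics of average-reward MDPs.** Let $\mathcal S$ and $\mathcal A$ be finite, with $S\ge2$, and let $\mathcal X=\mathcal S\times\mathcal A$ be the set of *pairs*. Playing $x\in\mathcal X$ produces an *outcome* $z\sim P_x$, independently of the past. The laws $P_x$ are unknown. An outcome records $x$, the next state, and possibly further observations.

A *reward function* is a known measurable map from outcomes to $[0,1]$. This includes the usual model with unknown random rewards, in which the reward is a component of the outcome. For $v:\mathcal S\to\mathbb R$, we write $v(z)$ for the value of $v$ at the next state recorded in $z$.

**Gain, bias and diameter.** Let $r^1,\dots,r^M$ be reward functions. We assume that the MDP is weakly communicating. Then each $r^m$ has an optimal gain $\rho^m\in[0,1]$ and a bias $h^m:\mathcal S\to\mathbb R$ with
$$\rho^m+h^m(s)=\max_aP_{s,a}(r^m+h^m)\qquad\text{for all }s\tag{1}$$
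(Puterman, 1994). Here $P_xf$ is the mean of $f$ under $P_x$. We fix one solution for each $m$ and put $H_\star=\max_m\mathrm{sp}(h^m)$, where $\mathrm{sp}(f)=\sup f-\inf f$.

Let $d_g(s)$ be the least expected time needed to reach $g$ from $s$, with $d_g(g)=0$. The diameter is $D=\max_{s,g}d_g(s)\in[1,\infty]$. If $D<\infty$, then
$$d_g(s)=1+\min_aP_{s,a}d_g\qquad\text{for }s\ne g.\tag{2}$$
By (1), $h^m(s)\ge P_{s,a}h^m-1$ for every action. Following a fastest policy to $g$ gives $h^m(s)\ge h^m(g)-d_g(s)$, so $H_\star\le D$.

**The learning problem.** Before step $t$, an adversary announces $m_t\in[M]$. It may use the whole history, including the learner's past random choices. The learner plays $x_t=(s_t,a_t)$ and observes $z_t$. Its regret is
$$\mathrm{Reg}=\sum_{t=1}^T\big(\rho^{m_t}-r^{m_t}(z_t)\big).$$
Let $J$ be the number of $t<T$ with $m_{t+1}\ne m_t$. The classical problem is the case $M=1$, $J=0$.

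**Notations.** We write $\mathbb V_x(f)$ for the variance of $f$ under $P_x$, and $(a)_+=\max\{a,0\}$. The symbols $\lesssim$ and $O(\cdot)$ hide only universal constants. Throughout,
$$\iota=\log(eSAT/\delta),\qquad W=SA\,\iota^3(\iota^2+\log M).$$
For $H\in[0,\infty]$, define $\mathrm{clip}_H(v)(s)=\min\{v(s),H+\min v\}$. This map is monotone and commutes with adding constants, so it is nonexpansive in the sup norm. Its output has span at most $H$, and it fixes every function of span at most $H$.

## 3 Algorithm

Algorithm 1 is an optimistic model-based method with three components: *sample lists*, *an optimistic index* and *planning with a random selector*. Its parameters are
$$\ell=1+\lfloor\log_2T\rfloor,\qquad K=1+SA\ell,\qquad\beta=\frac{\delta}{5SAK},\qquad L=\lceil24\log(1/\beta)\rceil,$$
$$\alpha=\log\frac{15\,SAL\ell(M+S)(T+1)}{\delta},\qquad\gamma=1-\frac1T.$$
Note that $\ell,L\lesssim\iota$ and $1\le\alpha\lesssim\iota+\log M$.

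**Sample lists.** The outcomes of each pair $x$ are dealt cyclically into $L$ lists. We write $Z_{x,j,i}$ for entry $i$ of list $j$. Let $n(x)$ be the largest power of two that does not exceed the length of any list of $x$, with $n(x)=0$ if some list is empty. The vector $n$ is the *profile*. An *epoch* is a maximal time interval on which the profile is constant. There are at most $K$ epochs.

**Optimistic index.** For outcomes $z_1,\dots,z_n$, a function $f$ and a number $b\ge\sup f$, define
$$U(z_{1:n};f,b)=\max\Big\{q_0b+\sum_{i=1}^nq_if(z_i)\ :\ \sum_{i=1}^n\log\frac1{nq_i}\le\alpha\Big\}.$$
The maximum is over probability vectors $(q_0,\dots,q_n)$. In particular, $U=b$ when $n=0$. The index is nondecreasing in $(f,b)$, and adding a constant to both $f$ and $b$ adds that constant to $U$.

**Planning with a random selector.** A *selector* $\omega\in[L]^{\mathcal X}$ chooses one list for each pair. Given $(n,\omega,m)$, set
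$$(\mathcal Qv)(x)=U\big(Z_{x,\omega_x,1:n(x)};\ r^m+\gamma v,\ 1+\gamma\max v\big),\qquad\mathcal Tv=\mathrm{clip}_H\Big(\max_a(\mathcal Qv)(\cdot,a)\Big).\tag{3}$$
Both maps are monotone, and adding $c$ to $v$ adds $\gamma c$ to their values. Hence both are $\gamma$-Lipschitz in the sup norm. Since $\mathcal T$ preserves $[0,T]^{\mathcal S}$, its unique fixed point $V$ lies in that set. We call $(V,\mathcal QV)$ the *plan* for $(n,\omega,m)$.

**Algorithm 1: Random-List-UCRL$(T,\delta,M,H)$**

1. Start with empty lists and $n\equiv0$. Draw $\omega$ uniformly from $[L]^{\mathcal X}$.
2. For $t=1,\dots,T$:
   1. Observe $s_t$ and $m_t$. Let $(V_t,Q_t)$ be the plan for $(n,\omega,m_t)$.
   2. Play an action $a_t$ with $Q_t(s_t,a_t)\ge\max_aQ_t(s_t,a)-1/T$.
   3. Append $z_t$ to the next list of $x_t$ in cyclic order, and update $n(x_t)$.
   4. If $n(x_t)$ has changed, redraw the entire selector $\omega$ uniformly and independently.

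**Remark 1.** Each index is the value of a convex program, and $O(T\log T)$ iterations of (3) approximate a plan within the tolerance of step 2.2. The running time is therefore polynomial in $S,A,T$ and $\log(M/\delta)$. The proofs also apply to runs shorter than $T$, so the usual doubling trick removes the need to know $T$.

## 4 Regret Analysis

We first state the results and then the lemmas behind them. Put $B=1+\min\{H,D\}$, which we assume to be finite, and
$$\mathrm{Var}_T=\sum_{t=1}^T\mathbb V_{x_t}(r^{m_t}+h^{m_t}).$$

**Theorem 1 (Regret of Algorithm 1).** *Let $T\ge1$, $\delta\in(0,1)$ and $H\in[H_\star,\infty]$. With probability at least $1-\delta$, both of the following hold:*
$$\mathrm{Reg}\lesssim\sqrt{W\,\mathrm{Var}_T}+B(W+J),\qquad\mathrm{Reg}\lesssim\sqrt{(1+H_\star)WT}+B(W+J).$$

The algorithm uses only the current reward function and an upper bound on $M$. Taking $M=T$ therefore covers any reward sequence fixed in advance, with $W\lesssim SA\iota^5$.

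**Corollary 1 (One reward).** *Let $M=1$, so that $W=SA\iota^5$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $H=\infty$ and $D<\infty$, then $\mathrm{Reg}\lesssim\min\big\{\sqrt{DWT},\ \sqrt{(1+H_\star)WT}+DW\big\}$.*

*(b) If $\max\{1,H_\star\}\le H<\infty$, then $\mathrm{Reg}\lesssim\sqrt{HWT}$.*

*(c) If $H=\sqrt{T/W}$, then $\mathrm{Reg}\lesssim\sqrt{(1+H_\star)WT}+H_\star^2W$.*

In the *sample collection* problem, one pair is requested at any time. The request is served when the learner plays that pair, and the adversary then names the next one.

**Theorem 2 (Sample collection).** *Let $D<\infty$. Run Algorithm 1 with $H=1$ and $M=SA$, taking as reward the indicator that the requested pair was played. With probability at least $1-\delta$, the number $Y$ of requests served in $T$ steps satisfies*
$$T\lesssim D\,(Y+SA\iota^5).$$

**Additional notations.** We prove both theorems together. A *benchmark* for $r^m$ is a deterministic pair $(\rho^m,h^m)$ with $\rho^m\in[0,1]$, $\mathrm{sp}(h^m)\le B-1$ and
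$$\rho^m+h^m(s)\le\max_aP_{s,a}(r^m+h^m)\qquad\text{for all }s.\tag{4}$$
Fix a benchmark for each $m$, and define $\mathrm{Reg}$, $\mathrm{Var}_T$ and $H_\star$ with respect to these. We abbreviate $r^{m_t},\rho^{m_t},h^{m_t}$ by $r_t,\rho_t,h_t$, and set
$$f_t=r_t+\gamma V_t,\qquad e_t=\big(V_t(s_t)-P_{x_t}f_t\big)_+,\qquad\Sigma=\sum_t\mathbb V_{x_t}(f_t),$$
$$\xi_t=\big(P_{x_t}(r_t+h_t)-h_t(s_t)-\rho_t\big)_+,\qquad\Xi=\sum_t\xi_t.$$
Solutions of (1) have $\Xi=0$. The analysis also uses the grid $\mathcal G=\{2^{-i}/(192B):i=0,\dots,\ell\}$.

**High-level idea.** The main task is to bound the total Bellman error $\sum_te_t$, although $V_t$ is computed from the same samples that estimate $P_{x_t}f_t$.

For a fixed profile, leave-one-out analysis bounds the deviation of each pair by a logarithm. The realized profiles, however, depend on the data. There are $\exp(\widetilde O(SA))$ possible profile sequences. We can afford a union bound over them once, but not once per pair, so we need an exponential tail bound for the *sum* of the deviations.

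Leave-one-out bounds alone do not give this. For example, let the $Z_x$ be independent and uniform modulo $q$, and let
$$\Delta_x=(\log q)\,\mathbf 1\Big\{Z_x=-\sum_{x'\ne x}Z_{x'}\Big\}.$$
Given the other variables, $e^{\Delta_x}$ has mean at most $2$. Yet with probability $1/q$, all $SA$ deviations equal $\log q$.

The random selector rules out such behavior. In the analysis, we hold out one list of every pair. Given the remaining lists, the held-out lists are independent of each other and of every plan that avoids them. Their deviations therefore concentrate jointly. We then show that a deviation which is large for even a $\beta$-fraction of the selectors is detected by at least half of the hold-out choices.

### 4.1 Optimism and Span Control

The radius $\alpha$ is too small to guarantee that the true law lies in the set defining $U$. It suffices that the index is optimistic in $M+S$ fixed directions. The $M$ biases give optimism for the gains, and the $S$ hitting-time functions bound the span without knowledge of $D$.

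**Lemma 1 (Optimism).** *With probability at least $1-\delta/5$, for every $(n,\omega,m)$ the plan satisfies $\mathrm{sp}(V)\le B-1$ and $\min V\ge\rho^mT-B$.*

### 4.2 Decoupling with Random Lists

For a finite set $I$, let $\mu$ be the uniform law on $[L]^I$. For $\tau\in[L]^I$, let $\mu_\tau$ be the uniform law on $\{\omega:\omega_i\ne\tau_i\text{ for all }i\}$.

**Lemma 2 (Avoidance).** *If $E\subseteq[L]^I$ has $\mu(E)\ge\beta$, then $\mu_\tau(E)\ge\beta/4$ for at least half of all $\tau\in[L]^I$.*

For a function $\Delta\ge0$ on $[L]^I$, let $\mathrm{qt}(\Delta)$ be the smallest $c\ge0$ with $\mu(\Delta>c)\le\beta$.

**Lemma 3 (Decoupling).** *Let $(Z_{x,j})_{x\in\mathcal X,j\in[L]}$ be independent random elements, and let $\mathcal Y$ be a finite set. For $y\in\mathcal Y$, $x\in\mathcal X$, $j\in[L]$ and $\omega\in[L]^{\mathcal X\setminus\{x\}}$, let $\Delta_{y,x,j}(\omega)\ge0$ be a measurable function of $Z_{x,j}$ and $(Z_{x',\omega_{x'}})_{x'\ne x}$. Suppose that*
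$$\mathbb E\big[e^{\Delta_{y,x,j}(\omega)}\mid(Z_{x',\omega_{x'}})_{x'\ne x}\big]\le\Gamma.$$
*Then, with probability at least $1-\delta'$, every $y\in\mathcal Y$ satisfies*
$$\sum_{x,j}\mathrm{qt}(\Delta_{y,x,j})\le2L\Big(SA\log\frac{4\Gamma}{\beta}+\log\frac{|\mathcal Y|}{\delta'}\Big).$$

The point is that $\log|\mathcal Y|$ is not multiplied by $SA$. Applying the lemma to leave-one-out plans gives the central estimate.

**Lemma 4 (Total Bellman error).** *There is a universal constant $C$ such that, on the event of Lemma 1 and outside a further event of probability at most $2\delta/5$,*
$$\sum_te_t\le6\eta\Sigma+\frac{CW}{\eta}\qquad\text{for all }\eta\in\mathcal G.$$

### 4.3 From Bellman Error to Regret

A telescoping sum bounds the regret in terms of $\sum_te_t$. A second one bounds $\Sigma$ in terms of $\mathrm{Var}_T$ and $\sum_te_t$. Together with Lemma 4, they give the following result, which implies both theorems.

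**Proposition 1.** *For any benchmarks, with probability at least $1-\delta$,*
$$\mathrm{Reg}\lesssim\sqrt{W\,\mathrm{Var}_T}+B(W+J)+\Xi,\tag{5}$$
$$\sum_t\mathbb V_{x_t}(h_t)\lesssim H_\star\Big(\sum_t\rho_t+\Xi\Big)+H_\star^2(J+\iota).\tag{6}$$

Appendix B contains the proofs of all statements in this section.

## 5 Discussion

Up to logarithmic factors, the minimax regret of average-reward RL is attainable at every horizon, in polynomial time and without knowing the diameter. Three questions remain. (i) What is the exact logarithmic dependence? (ii) Is the factor $\log M$ necessary for adaptively chosen rewards? (iii) Does the deterministic variant that pools the $L$ lists have the same guarantee? Our proof depends on the random selector and says nothing about that variant.

## Appendix A: Technical Lemmas

The four lemmas below are versions of standard facts, and we include their proofs. Lemma 5 follows Honda and Takemura (2010) and Cappé et al. (2013). Lemma 8 is a total-variance argument of the kind used by Azar et al. (2017) and Zhang et al. (2024).

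**Lemma 5 (Validity of the index).** *Let $z_1,\dots,z_n$ be i.i.d. with law $P_x$, and let $f\le b$ be fixed and bounded. Then $\mathbb P\big(U(z_{1:n};f,b)<P_xf\big)\le e(n+1)e^{-\alpha}$.*

*Proof.* Put $g_i=f(z_i)-P_xf$ and $g_0=b-P_xf$. If $n=0$ or $g_0=0$, then $U=b$ almost surely and the claim holds.

Otherwise, let $F(\theta)=\prod_{i=1}^n(1-\theta g_i)$ for $\theta\in[0,1/g_0]$. Every factor is nonnegative, and $\mathbb EF(\theta)=1$. Let $\theta_*$ maximize $F$. For every $\theta$ in the interval,
$$F\Big(\frac{n\theta_*+\theta}{n+1}\Big)\ge\Big(\frac n{n+1}\Big)^nF(\theta_*)\ge\frac{F(\theta_*)}e.$$
The average of $F$ over the interval is therefore at least $F(\theta_*)/(e(n+1))$. By Markov's inequality, $F(\theta_*)\le e^\alpha$ except with the stated probability.

Suppose that $F(\theta_*)\le e^\alpha$. Since $F(\theta_*)\ge F(0)=1$, all its factors are positive. Define
$$q_i=\frac1{n(1-\theta_*g_i)}\quad(i\ge1),\qquad\kappa=\sum_{i\ge1}q_ig_i=-\frac{(\log F)'(\theta_*)}n,\qquad q_0=-\theta_*\kappa.$$
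Then $\sum_{i\ge0}q_i=1$ and $\sum_{i\ge1}\log(1/(nq_i))=\log F(\theta_*)\le\alpha$. First-order optimality gives $\kappa\ge0$ if $\theta_*=0$, $\kappa=0$ if $\theta_*$ is interior, and $\kappa\le0$ if $\theta_*=1/g_0$. In each case $q_0\ge0$ and $q_0g_0+\kappa\ge0$. Thus $q$ is feasible and $U\ge P_xf$. ∎

For a function $f$ and $\eta>0$, define the deviation
$$\mathrm{Dev}_{x,\eta}(z_{1:n},f)=\sum_{i=1}^n\big(\phi(z_i)+\phi(z_i)^2\big)-6nP_x\phi^2,\qquad\phi=\eta(f-P_xf).$$

**Lemma 6 (Width of the index).** *Let $0<\eta\le1/B$, and let $f$ and $f'$ have span at most $B$.*

*(a) If $f$ is fixed and the $z_i$ are i.i.d. with law $P_x$, then $\mathbb E\exp(\mathrm{Dev}_{x,\eta}(z_{1:n},f))\le1$.*

*(b) For any outcomes, $|\mathrm{Dev}_{x,\eta}(z_{1:n},f)-\mathrm{Dev}_{x,\eta}(z_{1:n},f')|\le30n\|f-f'\|_\infty$.*

*(c) For any outcomes and any $b\in[\sup f,\ P_xf+B]$,*
$$U(z_{1:n};f,b)-P_xf\le6\eta\mathbb V_x(f)+\frac{\mathrm{Dev}_{x,\eta}(z_{1:n},f)+2\alpha}{\eta\max\{n,1\}}.$$

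*Proof.* (a) The power series of $e^{w+w^2}$ has nonnegative coefficients, and those of degree at least two sum to $e^2-2<6$. So $e^{w+w^2}\le1+w+6w^2$ for $|w|\le1$. Since $|\phi|\le1$ and $P_x\phi=0$, we get $P_xe^{\phi+\phi^2}\le\exp(6P_x\phi^2)$. Multiply over $i$.

(b) Let $\epsilon=\|f-f'\|_\infty$. As $\eta\le1$, we have $|\phi-\phi'|\le2\epsilon$ and $|\phi^2-\phi'^2|\le4\epsilon$. The difference is at most $n(2+4+24)\epsilon$.

(c) For $n=0$, the left side is at most $B\le1/\eta$, which suffices. For $n\ge1$, take a feasible $q$ and define $g_i$ as in Lemma 5. Let $p_0=0$ and $p_i=1/n$ for $i\ge1$, and put $w_i=\sqrt{q_i}-\sqrt{p_i}$. Squared Hellinger distance is at most relative entropy, so $\sum_iw_i^2\le\mathrm{KL}(p\|q)\le\alpha/n$. Using $g_i\le B\le1/\eta$ and $2w_i\sqrt{p_i}g_i\le w_i^2/\eta+\eta p_ig_i^2$,
$$\sum_{i\ge0}q_ig_i=\sum_{i\ge0}\big(p_i+2w_i\sqrt{p_i}+w_i^2\big)g_i\le\frac1n\sum_{i\ge1}(g_i+\eta g_i^2)+\frac{2\alpha}{\eta n}.$$
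The right side equals the claimed bound. ∎

A sequence of functions is *predictable* if its $t$-th member is determined before $z_t$ is drawn.

**Lemma 7 (Martingale bound).** *Let $(u_t)$ be predictable with $\mathrm{sp}(u_t)\le R$, and let $0<\eta\le1/R$. With probability at least $1-\delta'$,*
$$\sum_t\big(P_{x_t}u_t-u_t(z_t)\big)\le\eta\sum_t\mathbb V_{x_t}(u_t)+\frac{\log(1/\delta')}\eta.$$

*Proof.* Since $e^w\le1+w+w^2$ for $|w|\le1$, the variable $\exp\big(\eta(P_{x_t}u_t-u_t(z_t))-\eta^2\mathbb V_{x_t}(u_t)\big)$ has conditional mean at most one. Apply Markov's inequality to the product. ∎

**Lemma 8 (Total variance).** *Let $u_t:\mathcal S\to\mathbb R$ be predictable with $\mathrm{sp}(u_t)\le R$. Let $G$ be the number of maximal time intervals on which the function $u_t$ does not change. With probability at least $1-\delta'$,*
$$\sum_t\mathbb V_{x_t}(u_t)\le4R\sum_t\big(u_t(s_t)-P_{x_t}u_t\big)_++2R^2G+16R^2\log(1/\delta').$$

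*Proof.* Assume $R>0$, and subtract $\min u_t$ so that $0\le u_t\le R$. Write
$$\mathbb V_{x_t}(u_t)=\big[P_{x_t}u_t^2-u_t^2(s_{t+1})\big]+\big[u_t^2(s_{t+1})-u_t^2(s_t)\big]+\big[u_t^2(s_t)-(P_{x_t}u_t)^2\big].$$
The third bracket is at most $2R(u_t(s_t)-P_{x_t}u_t)_+$. The second telescopes on each interval and sums to at most $R^2G$. For the first, apply Lemma 7 to $u_t^2$ with $\eta=1/(8R^2)$. Since $\mathbb V_x(u_t^2)\le4R^2\mathbb V_x(u_t)$, its sum is at most $\frac12\sum_t\mathbb V_{x_t}(u_t)+8R^2\log(1/\delta')$. Rearranging proves the claim. ∎

## Appendix B: Missing Proofs in Section 4

Without changing the law of the process, we draw in advance independent streams $Z_{x,j}=(Z_{x,j,i})_{i\le T}$ with i.i.d. entries of law $P_x$. Each play reveals the next entry of the appropriate stream. Plans are then defined for all profiles with entries in $\{0,1,2,4,\dots,2^{\ell-1}\}$, whether or not they occur.

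### B.1 Proof of Lemma 1

Shift each $h^m$ so that $\max h^m=0$. By Lemma 5 and the choice of $\alpha$, with probability at least $1-\delta/5$ the following hold for all $x,j,m,g$ and all admissible sample sizes $n$:
$$U(Z_{x,j,1:n};r^m+h^m,1)\ge P_x(r^m+h^m),\qquad U(Z_{x,j,1:n};-d_g,0)\ge-P_xd_g.\tag{7}$$
The second family is included only when $D<\infty$. Assume (7), and fix a plan $(V,Q)$.

**Span.** If $H\le D$, clipping gives $\mathrm{sp}(V)\le H=B-1$. Suppose that $D<H$. Let $g$ maximize $V$, and put
$$\kappa=\max_s\big(V(g)-d_g(s)-V(s)\big)\ge0.$$
Suppose that $\kappa>0$, and let $s$ attain the maximum. Then $s\ne g$. Let $a$ attain the minimum in (2) at $s$. Pointwise, $r^m+\gamma V\ge\gamma(V(g)-\kappa)-d_g$. Monotonicity of $U$, (7) and $(1-\gamma)V(g)\le1$ give
$$Q(s,a)\ge\gamma(V(g)-\kappa)-d_g(s)+1\ge V(g)-d_g(s)-\gamma\kappa>V(s).$$
So clipping is active at $s$. This forces $V(s)=\max V=V(g)$, which contradicts $\kappa>0$. Hence $\kappa=0$ and $\mathrm{sp}(V)\le D=B-1$.

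**Gain.** Let $v=h^m+\rho^mT$. Since $h^m\le0$, we have $\gamma v\ge h^m+\gamma\rho^mT$. By (7) and (4),
$$\max_a(\mathcal Qv)(s,a)\ge\gamma\rho^mT+\rho^m+h^m(s)=v(s).$$
Since $\mathrm{sp}(v)\le H$, it follows that $\mathcal Tv\ge\mathrm{clip}_H(v)=v$. Iterating $\mathcal T$ gives $V\ge v\ge\rho^mT-B$. ∎

### B.2 Proof of Lemma 2

The proof uses the standard tensorization of a strong data-processing inequality (see Raginsky, 2016).

**One coordinate.** Let $\nu$ be uniform on $[L]$, and let $p$ be any law on $[L]$. Draw an element from $p$, and then draw a different element uniformly. The second element has law $p'_j=(1-p_j)/(L-1)$, so $p'-\nu=(\nu-p)/(L-1)$. Relative entropy is at most the $\chi^2$-divergence. Together with Pinsker's inequality and $L\ge6$, this gives
$$\mathrm{KL}(p'\|\nu)\le\frac{L\|p-\nu\|_2^2}{(L-1)^2}\le\frac{2L}{(L-1)^2}\mathrm{KL}(p\|\nu)\le\frac3L\mathrm{KL}(p\|\nu).\tag{8}$$

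**All coordinates.** Draw $\omega$ uniformly from $E$. Given $\omega$, draw each $\tau_i$ independently and uniformly from $[L]\setminus\{\omega_i\}$. Let $q$ be the law of $\tau$.

Order $I$, and write $\mathrm{Ent}$ for Shannon entropy. Given $\omega_{<i}$, the variable $\tau_i$ is independent of $\tau_{<i}$. Hence $\mathrm{Ent}(\tau_i\mid\tau_{<i})\ge\mathrm{Ent}(\tau_i\mid\omega_{<i})$. By the chain rule and (8),
$$\mathrm{KL}(q\|\mu)\le\sum_i\big(\log L-\mathrm{Ent}(\tau_i\mid\omega_{<i})\big)\le\frac3L\sum_i\big(\log L-\mathrm{Ent}(\omega_i\mid\omega_{<i})\big)=\frac3L\log\frac1{\mu(E)}\le\frac18.$$
By Pinsker's inequality, $q$ and $\mu$ are within $1/4$ in total variation.

**Conclusion.** Direct counting gives $q(\tau)=\mu(\tau)\mu_\tau(E)/\mu(E)$. The set $F=\{\tau:\mu_\tau(E)<\mu(E)/4\}$ therefore has $q(F)\le1/4$. It follows that $\mu(F)\le1/2$. ∎

### B.3 Proof of Lemma 3

Fix $y$ and put $c_{x,j}=\mathrm{qt}(\Delta_{y,x,j})$. For $\tau\in[L]^{\mathcal X}$, write $\tau_{-x}$ for its restriction to $\mathcal X\setminus\{x\}$, and define
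$$\Psi_x(\tau)=\log\mathbb E_{\omega\sim\mu_{\tau_{-x}}}\exp\big(\Delta_{y,x,\tau_x}(\omega)\big)\ge0,\qquad\Psi=\mathbb E_{\tau\sim\mu}\sum_x\Psi_x(\tau).$$
These averages are over $\omega$ and $\tau$ only, so $\Psi$ is a function of the data.

**Upper bound on $\Psi$.** Fix $\tau$, and condition on all $Z_{x,j}$ with $j\ne\tau_x$. Every selector in the definition of $\Psi_x(\tau)$ avoids $\tau_{-x}$. So the only remaining randomness in $\Psi_x(\tau)$ is $Z_{x,\tau_x}$. The variables $\Psi_x(\tau)$ are therefore conditionally independent, and each has conditional exponential moment at most $\Gamma$. By Jensen's inequality,
$$\mathbb Ee^\Psi\le\mathbb E_{\tau\sim\mu}\,\mathbb E\exp\Big(\sum_x\Psi_x(\tau)\Big)\le\Gamma^{SA}.$$
Markov's inequality and a union bound give $\Psi\le SA\log\Gamma+\log(|\mathcal Y|/\delta')$ for all $y$, with probability at least $1-\delta'$.

**Lower bound on $\Psi$.** Fix the data and $(x,j)$. By minimality of $c_{x,j}$, the set $E=\{\omega:\Delta_{y,x,j}(\omega)\ge c_{x,j}\}$ has $\mu(E)\ge\beta$. By Lemma 2, at least half of the vectors $\tau$ with $\tau_x=j$ satisfy $\Psi_x(\tau)\ge c_{x,j}-\log(4/\beta)$. Since $\Psi_x(\tau)\ge0$ always,
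$$\Psi\ge\frac1{2L}\sum_{x,j}\big(c_{x,j}-\log(4/\beta)\big).$$
Combining the two bounds proves the lemma. ∎

### B.4 Proof of Lemma 4

**Step 1: leave-one-out plans.** Fix a profile $n$, a reward index $m$, a pair $x$ and $\omega\in[L]^{\mathcal X\setminus\{x\}}$. For $u\in[0,T]$, let $\mathcal T^u$ be the operator in (3) with $(\mathcal Qv)(x)$ replaced by $u$. Then
$$\|\mathcal T^uv-\mathcal T^{u'}v'\|_\infty\le\max\{|u-u'|,\ \gamma\|v-v'\|_\infty\}.$$
So $\mathcal T^u$ has a unique fixed point $V^u$, and $\|V^u-V^{u'}\|_\infty\le|u-u'|$. Define
$$f^{n,m,x,\omega,u}=r^m+\gamma\,\mathrm{clip}_{B-1}(V^u).$$
This function has span at most $B$. It depends on the data only through $(Z_{x',\omega_{x'}})_{x'\ne x}$. Let $\mathcal U$ be the set of multiples of $1/(30T)$ in $[0,T]$, and put
$$\Delta_{n,x,j}(\omega)=\max_{m\in[M],\,u\in\mathcal U,\,\eta\in\mathcal G}\Big(\mathrm{Dev}_{x,\eta}\big(Z_{x,j,1:n(x)},f^{n,m,x,\omega,u}\big)\Big)_+.$$

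Now let $\omega$ be a full selector, and let $(V,Q)$ be the plan for $(n,\omega,m)$. By uniqueness of fixed points, $V=V^u$ for $u=Q(x)\in[0,T]$. On the event of Lemma 1, we also have $V=\mathrm{clip}_{B-1}(V)$. Rounding $u$ to $\mathcal U$ and using Lemma 6(b) gives
$$\mathrm{Dev}_{x,\eta}\big(Z_{x,\omega_x,1:n(x)},r^m+\gamma V\big)\le\Delta_{n,x,\omega_x}(\omega_{-x})+1\qquad\text{for all }\eta\in\mathcal G.\tag{9}$$

**Step 2: profile sequences.** Each new epoch moves one coordinate of the profile one step along $0,1,2,4,\dots,2^{\ell-1}$. Let $\mathcal Y$ be the set of words over $\mathcal X$ in which every pair occurs exactly $\ell$ times. The prefixes of a word $y$ describe $K$ profiles, and $\log|\mathcal Y|\le SA\ell\log(SA)$. The profiles of any run all belong to a single word.

Let $\Delta_{y,x,j}$ be the pointwise maximum of $\Delta_{n,x,j}$ over the profiles of $y$. Bounding a maximum of exponentials by their sum and using Lemma 6(a), we see that Lemma 3 applies with $\Gamma=1+KM|\mathcal U||\mathcal G|$. Thus, with probability at least $1-\delta/5$,
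$$\sum_{x,j}\mathrm{qt}(\Delta_{y,x,j})\lesssim SA\,\iota\,(\iota^2+\log M)\qquad\text{for all }y\in\mathcal Y.\tag{10}$$

**Step 3: the realized selectors.** Let $n^k$ and $\omega^k$ be the profile and the selector of epoch $k$. Condition on all streams and on everything that happened before $\omega^k$ was drawn. Then $n^k$ and the functions $\Delta_{n^k,x,j}$ are fixed, while $\omega^k$ is uniform. Conditioning also on $\omega^k_x$ shows that
$$\Delta_{n^k,x,\omega^k_x}(\omega^k_{-x})\le\mathrm{qt}\big(\Delta_{n^k,x,\omega^k_x}\big)\tag{11}$$
fails with probability at most $\beta$. So (11) holds for all epochs and all pairs with probability at least $1-SAK\beta=1-\delta/5$.

**Step 4: summation.** Assume (10), (11) and the event of Lemma 1. Choose a word $y$ that contains the realized profiles, and put $c(x)=\max_j\mathrm{qt}(\Delta_{y,x,j})$. Since $\mathrm{qt}$ is monotone, the right side of (11) is at most $c(x)$.

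Let $n_t$ be the profile at step $t$. Clipping only lowers values, so $V_t(s_t)\le Q_t(x_t)+1/T$. Moreover, $1+\gamma\max V_t\le P_{x_t}f_t+B$. Lemma 6(c) and (9) now give
$$e_t\le6\eta\mathbb V_{x_t}(f_t)+\frac{c(x_t)+1+2\alpha}{\eta\max\{n_t(x_t),1\}}+\frac1T.$$
While $n(x)$ has a given value, the pair $x$ is played at most $L\max\{n(x),1\}$ times. There are $\ell+1$ possible values. Hence
$$\sum_te_t\le6\eta\Sigma+\frac{L(\ell+1)}\eta\sum_x\big(c(x)+1+2\alpha\big)+1.$$
By (10), the last two terms are $O(W/\eta)$. ∎

### B.5 Proof of Proposition 1

**Events.** We use Lemmas 1 and 4, together with the following:

- Lemma 7 for $(f_t)$ and each $\eta\in\mathcal G$, at level $\delta/(5|\mathcal G|)$;
- Lemma 8 for $u_t=\gamma V_t-h_t$ with $R=2B$, at level $\delta/10$;
- Lemma 8 for $(-h_t)$ with $R=H_\star$, at level $\delta/10$.

Formally, we apply the first two with $\mathrm{clip}_{B-1}(V_t)$ in place of $V_t$. That function is predictable and equals $V_t$ on the event of Lemma 1. The total failure probability is at most $\delta$.

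Fix $\eta\in\mathcal G$. We will use $K+\iota\lesssim W$ and $B\le1/\eta$. The time steps split into at most $K+J$ intervals on which $(V_t,h_t)$ does not change.

**Regret decomposition.** By Lemma 1, $V_t(s)/T\ge\rho_t-B/T$ for every $s$. Hence $f_t(z_t)\le r_t(z_t)+V_t(s_{t+1})-\rho_t+B/T$. Also $V_t(s_t)\le P_{x_t}f_t+e_t$. Adding these inequalities gives
$$\rho_t-r_t(z_t)\le\big[V_t(s_{t+1})-V_t(s_t)\big]+\big[P_{x_t}f_t-f_t(z_t)\big]+e_t+\frac BT.$$
The first bracket sums to at most $B(K+J)$. Lemmas 7 and 4 bound the next two terms, so
$$\mathrm{Reg}\lesssim\eta\Sigma+W/\eta+BJ.\tag{12}$$

**Bound on $\Sigma$.** Since $f_t=(r_t+h_t)+u_t$, we have $\Sigma\le2\mathrm{Var}_T+2\sum_t\mathbb V_{x_t}(u_t)$. Moreover,
$$u_t(s_t)-P_{x_t}u_t=\big[V_t(s_t)-P_{x_t}f_t\big]-\frac{V_t(s_t)}T+P_{x_t}(r_t+h_t)-h_t(s_t)\le e_t+\xi_t+\frac BT.$$
Lemma 8 and then Lemma 4 give
$$\Sigma\le2\mathrm{Var}_T+16B\sum_te_t+O\big(B\Xi+B^2(W+J)\big)\le2\mathrm{Var}_T+96B\eta\,\Sigma+O\big(BW/\eta+B\Xi+B^2J\big).$$
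Because $96B\eta\le1/2$, the term in $\Sigma$ can be moved to the left side. Substituting the result in (12) yields
$$\mathrm{Reg}\lesssim\eta\mathrm{Var}_T+W/\eta+BJ+\Xi\qquad\text{for all }\eta\in\mathcal G.$$

**Choice of $\eta$.** If $\mathrm{Var}_T\le(192B)^2W$, take $\eta=1/(192B)$. Otherwise $\sqrt{W/\mathrm{Var}_T}$ lies between the endpoints of $\mathcal G$, because $\mathrm{Var}_T\le B^2T$ and $W\ge1$. We then take a grid point within a factor of two of it. Both cases give (5).

**Variance of the benchmarks.** Since $r_t\ge0$, we have $P_{x_t}h_t-h_t(s_t)\le\rho_t+\xi_t$. Lemma 8 for $(-h_t)$, with $G\le J+1$, gives (6). ∎

### B.6 Proofs of Theorem 1, Corollary 1 and Theorem 2

**Theorem 1.** Since $H_\star\le\min\{H,D\}$, the solutions of (1) are benchmarks, and they have $\Xi=0$. So (5) is the first claim. By (6) and $\mathbb V_x(r^m)\le1/4$,
$$\mathrm{Var}_T\lesssim(1+H_\star)T+H_\star^2(J+\iota).$$
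The second claim follows because $H_\star\sqrt{W(J+\iota)}\lesssim B(W+J)$. ∎

**Corollary 1.** We always have $\mathrm{Reg}\le T$ and $\min\{T,BW\}\le\sqrt{BWT}$. Together with Theorem 1, this gives (a) and (b). For (c), if $H<H_\star$, then $\mathrm{Reg}\le T<H_\star^2W$. If $H\ge H_\star$, then Theorem 1 applies with $BW\le W+\sqrt{WT}$, and we use $\min\{T,W\}\le\sqrt{WT}$. ∎

**Theorem 2.** Here $B=2$ and $W\lesssim SA\iota^5$. For a request $(g,a_0)$ with indicator reward $r$, take
$$\rho=\frac1{D+1},\qquad h=-\frac{d_g}{D+1}.$$
Then $\mathrm{sp}(h)\le1$. At $s\ne g$, equation (2) gives $\max_aP_{s,a}(r+h)=h(s)+\rho$. At $g$, the requested action satisfies $\rho\le P_{g,a_0}(r+h)\le1$, while every other action satisfies $P_{g,a}(r+h)\le0=h(g)$. So $(\rho,h)$ is a benchmark, and $\xi_t\le r_t(z_t)$.

Consequently, $\Xi\le Y$, $J\le Y$ and $\mathrm{Reg}=\rho T-Y$. The reward is determined by the pair played, so (6) gives $\mathrm{Var}_T\lesssim\rho T+Y+\iota$. By (5),
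$$\rho T-Y\lesssim\sqrt{W(\rho T+Y+\iota)}+W+Y.$$
Young's inequality gives $\rho T\lesssim Y+W$, which is the claim. ∎

## Appendix C: Lower Bound Constructions

For one reward, we use Theorem 5 of Jaksch et al. (2010). It states that for every algorithm and all $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, some MDP with $S$ states, $A$ actions and diameter $D$ forces expected regret at least $0.015\sqrt{DSAT}$. Corollary 1(a) with $\delta=1/T$ matches this up to logarithmic factors. The other terms in our bounds are necessary for elementary reasons.

**Proposition 2 (Reward changes).** *For $D\ge4$, there are a two-state MDP of diameter $D$ and two reward functions with the following property. For every algorithm, some fixed reward sequence with at most $J$ changes forces expected regret at least $\frac38\min\{T,(J+1)\lfloor D/4\rfloor\}$.*

*Proof.* One action stays in place. The other changes state with probability $1/D$. Reward $r^i$ is the indicator of acting in state $i$. Both gains equal one, so every step has nonnegative regret.

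Choose the reward independently and uniformly on each of $J+1$ consecutive blocks of length $\lfloor D/4\rfloor$, and keep the last one afterwards. With probability $1/2$, a block starts in the unrewarded state. In that case the learner stays there throughout the block with probability at least $3/4$. Each step of a block thus has expected regret at least $3/8$. Some fixed sequence does at least as well for the adversary as the random one. ∎

**Proposition 3 (Sample collection).** *Let $S\ge4$, $A\ge2$, $D\ge4\log_2S$ and $Y\ge1$. Suppose that an algorithm serves any $Y$ requests within $T$ steps with probability at least $1/2$, in every MDP with at most $S$ states, $A$ actions and diameter at most $D$. Then $T\ge\frac D4\max\{Y,SA/8\}$.*

*Proof.* Let $n$ be the largest power of two with $2n\le S$. Take a complete binary tree with $n$ leaves and one further state $g$, and start at the root. At an internal node, the first action leads to the left child and the others lead to the right child. At a leaf, one action returns to the root and the other $A-1$ actions are self-loops. One hidden self-loop is altered so that it leads to $g$ with probability $2/D$. All actions at $g$ return to the root. The diameter is at most $2\log_2n+1+D/2\le D$. Every request asks for a pair at $g$.

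Each served request needs a new arrival at $g$, and the expected number of arrivals is at most $2T/D$. Hence $T\ge DY/4$.

Next, choose the hidden pair uniformly among the $n(A-1)\ge SA/8$ candidates. Until its first arrival at $g$, the run can be coupled with the run in the model that has no altered pair. In that model, the hidden pair is played at most $T/(n(A-1))$ times on average. So $g$ is reached with probability at most $2T/(Dn(A-1))$. This probability must be at least $1/2$, which gives $T\ge DSA/32$. ∎
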